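# A Short Proof of a Corrected Test Error Bound for Boosted Multi-scale Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Oono and Suzuki (2020) stated a test error bound for multi-scale graph neural networks (GNNs) trained by gradient boosting. We show that the inequality is false as printed: the test error can equal one while the bound is arbitrarily small. We give a short proof of a corrected inequality for the same models, learning rates, and weak learning condition, with the same rate in the number of node aggregations. The optimization term loses a factor $1/M$, where $M$ is the training sample size, and depends differently on the margin. The complexity term acquires the norm of the last layer. Examples show that these changes cannot be omitted. The proof uses a single surrogate loss and a random pairing of training and test nodes. It needs no transductive Rademacher complexity, and it removes one of the four terms of the original bound.

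## 1 Introduction

Repeated aggregation in a GNN tends to make node representations alike. Multi-scale GNNs counter this by letting every depth contribute to the prediction. Oono and Suzuki [9] viewed such a network as a boosted ensemble. Their main result [9, Theorem 2] bounds the test error by an optimization term that decreases with depth, a complexity term, and two sampling terms.

Their argument uses two variants of the transductive Rademacher complexity, a contraction inequality for each, and the risk bound of El-Yaniv and Pechyony [3]. That risk bound in turn rests on a delicate comparison between a random partition and independent variables.

In this study, we take a more direct route. We cannot prove the printed inequality, because it has counterexamples, so we prove a corrected one with no additional assumption on the data or the model. The idea is to measure error by a clipped square of the derivative of the logistic loss. Boosting controls this quantity on the training nodes, as one sees by completing a square. Since it is bounded and Lipschitz, it transfers to the test nodes through ordinary random signs, which we obtain by swapping paired training and test nodes.

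Our contributions are the following.

- We give short proofs of an optimization guarantee and a generalization guarantee for arbitrary training and test sizes (Propositions 1 and 2).
- We deduce the corrected test error bound (Theorem 1). The only non-elementary result used without proof is the Azuma–Hoeffding inequality.
- We refute the printed bound and show that the corrections are needed (Proposition 3).

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\mathbf 1$ is the all-ones vector. The Euclidean, Frobenius, and operator norms are $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$, and $\|\cdot\|_{\mathrm{op}}$. For sets of vectors, $A\pm A'=\{v\pm v': v\in A,\ v'\in A'\}$. We put
$$\ell(z)=\log(1+e^{-z}),\qquad s(z)=-\ell'(z)=\frac1{1+e^z}.$$
Thus $0\le\ell''=-s'\le 1/4$.

## 2 Related Work

**Boosting Analysis of Deep Models.** Nitanda and Suzuki [8] analyzed residual networks by summing a descent inequality and bounding the margin error by a gradient norm. Reference [9] adapted this scheme to GNNs, and our optimization argument follows it too. The derivative of the logistic loss has served as a bounded Lipschitz surrogate before, for example in Ji and Telgarsky [5]. We square it to match the descent inequality.

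**Symmetrization in Transductive Settings.** Swapping paired points is the classical double-sample argument of Vapnik and Chervonenkis. Lanckriet et al. [6] gave a transductive Rademacher bound for equal training and test sizes. Reference [3] treated arbitrary sizes at the cost of an additive term.

The closest argument to ours is due to Tolstikhin, Zhivotovskiy, and Blanchard [11]. For equal sizes, they subsampled both sets and applied Jensen's inequality to reach a permutational complexity. We use that step with subsamples of a common size and then swap. They also noted that a comparison with sampling with replacement [10] gives a bound without the additive term. Our concentration step is [3, Lemma 2], and we reproduce the proof of Cortes et al. [2].

**Complexity of Networks.** The layer-by-layer estimate under $\ell_1$ constraints is standard [1] and also appears in [9]. Esser et al. [4] later applied transductive Rademacher complexity to other GNNs. We claim no novelty for the individual tools above. Our contribution is the corrected statement, its short derivation, and the counterexamples.

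## 3 Problem Settings

We use the setting of [9], writing labels as signs.

**Transductive Learning.** Features $X\in\mathbb R^{N\times C}$ and labels $y\in\{\pm1\}^N$ are fixed. The node set $[N]$ is split uniformly at random into $V_{\rm train}$ and $V_{\rm test}$, of sizes $M,U\ge1$. Put
$$m=\min(M,U),\qquad Q=\frac1M+\frac1U,\qquad S=\frac{Nm}{(N-\frac12)(m-\frac12)}.$$

For scores $Y\in\mathbb R^N$ and a margin $\delta\ge0$, the test error $\mathcal R(Y)$ is the fraction of test nodes with $y_n(2\,\mathrm{sigmoid}(Y_n)-1)<\delta$. For $\delta\ge1$ it is identically one, so we take $\delta\in[0,1)$. A node is then counted exactly when
$$y_nY_n<\theta,\qquad \theta:=\log\frac{1+\delta}{1-\delta}.$$
The 0–1 loss is the case $\delta=\theta=0$.

**Gradient Boosting.** The training loss and its residual are
$$\widehat{\mathcal L}(Y)=\frac1M\sum_{n\in V_{\rm train}}\ell(y_nY_n),\qquad r(Y)=-M\nabla\widehat{\mathcal L}(Y).$$
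Hence $r(Y)_n=y_ns(y_nY_n)$ on training nodes, and $r(Y)_n=0$ on test nodes. Fix $\alpha_t>\beta_t\ge0$ for $t\in[T]$, and put
$$\gamma_t=1-\frac{\beta_t^2}{\alpha_t^2},\qquad\Gamma_T=\sum_{t=1}^T\gamma_t.$$

Starting from $\widehat Y^{(0)}=0$, the algorithm chooses weak learners $f^{(t)}\in\mathcal F^{(t)}\subset\mathbb R^N$ and sets
$$\widehat Y^{(t)}=\widehat Y^{(t-1)}+\frac4{\alpha_t}f^{(t)}.$$
We abbreviate $r^{(t)}=r(\widehat Y^{(t)})$ and $\widehat{\mathcal L}_1=\widehat{\mathcal L}(\widehat Y^{(1)})$.

**Definition 1 (Weak Learning Condition).** A run satisfies the weak learning condition (w.l.c.) if
$$\|f^{(t)}-\alpha_tr^{(t-1)}\|\le\beta_t\|r^{(t-1)}\|\qquad(2\le t\le T).$$

This is the condition of [9, Algorithm 1] multiplied by $M$. The output $\widehat Y$ is an iterate minimizing $\|r^{(t)}\|$ over $t\in[T]$. The $(2,1)$-norm used for this choice in [9] is the Euclidean norm on a single column. The pseudocode in [9] searches only $[T-1]$, whereas the proof there uses $[T]$. We cover both conventions.

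**Models.** Fix matrices $\tilde P_t\in\mathbb R^{N\times N}$, constants $B_t,C_t>0$, and a 1-Lipschitz function $\sigma$ with $\sigma(0)=0$, applied entrywise. For a multi-scale GNN, $\mathcal F^{(t)}$ consists of the vectors
$$\sigma(\cdots\sigma(X^{(t)}W_1)\cdots W_{L-1})W_L,$$
where
$$X^{(1)}=X,\qquad X^{(j)}=\tilde P_jX^{(j-1)}G_j\quad(2\le j\le t).$$
Each column of each $W_l$ has $\ell_1$ norm at most $B_t$, and each column of $G_j\in\mathbb R^{C\times C}$ has $\ell_1$ norm at most $C_j$. Define
$$P_t=\tilde P_t\cdots\tilde P_2\quad(P_1=I),\qquad D_t=2\sqrt2\,(2B_t)^{L-1}\prod_{j=2}^tC_j.$$

## 4 Analysis

### 4.1 Optimization

Our surrogate loss is
$$\psi(z)=\bigl(\min\{1,\,2s(z-\theta)\}\bigr)^2.$$
It takes values in $[0,1]$. It is 1-Lipschitz, since $2s$ is $\frac12$-Lipschitz and squaring is 2-Lipschitz on $[0,1]$. From $s(0)=\frac12$ and $s(z-\theta)\le e^\theta s(z)$, we get
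$$\mathbb 1\{z<\theta\}\le\psi(z)\le4e^{2\theta}s(z)^2.\tag{1}$$
Let $\Psi_{\rm train}(Y)$ and $\Psi_{\rm test}(Y)$ be the averages of $\psi(y_nY_n)$ over the training and test nodes.

**Proposition 1.** *For arbitrary classes $\mathcal F^{(t)}$, every run satisfying the w.l.c. has*
$$\Psi_{\rm train}(\widehat Y)\le\frac{2e^{2\theta}\widehat{\mathcal L}_1}{\Gamma_T}.$$
*If the output is selected from $[T-1]$, the same holds with the right side doubled.*

The proof is in Section A.1.

### 4.2 Generalization

Let $(a_1,\dots,a_m)$ be a uniformly random tuple of distinct nodes, and let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs, independent of the tuple. For a nonempty bounded set $A\subset\mathbb R^N$, put
$$\rho(A)=\mathbb E\sup_{v\in A}\sum_{i=1}^m\varepsilon_iv_{a_i}.$$
This is the ordinary, unnormalized Rademacher average on $m$ random nodes.

**Proposition 2.** *Let $\mathcal H\subset\mathbb R^N$ be nonempty, bounded, and independent of the split, and let $\delta'\in(0,1)$. With probability at least $1-\delta'$, every $h\in\mathcal H$ satisfies*
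$$\Psi_{\rm test}(h)\le\Psi_{\rm train}(h)+\frac2m\rho(\mathcal H)+\sqrt{\frac{SQ}2\log\frac1{\delta'}}.$$

The proof is in Section A.2.

## 5 Application to Multi-scale GNNs

Estimating $\rho$ for the models of Section 3 gives the main result, proved in Section A.3.

**Theorem 1.** *Let $\mathcal F^{(t)}$ be the multi-scale GNN classes, and let $\delta'\in(0,1)$. With probability at least $1-\delta'$ over the split, every run satisfying the w.l.c. has*
$$\mathcal R(\widehat Y)\le\frac{2e^{2\theta}\widehat{\mathcal L}_1}{\Gamma_T}+\frac{2\sqrt2}{\sqrt{MU}}\sum_{t=1}^T\frac{B_tD_t\|P_tX\|_{\mathrm F}}{\alpha_t}+\sqrt{\frac{SQ}2\log\frac1{\delta'}}.\tag{2}$$
*If the output is selected from $[T-1]$, the same holds with the first term doubled.*

*The first term decreases with $T$, and it is $O(T^{-\epsilon})$ when $\Gamma_T=\Omega(T^\epsilon)$. The second term is bounded independently of $T$ when $\alpha_t^{-1}B_tD_t\|P_t\|_{\rm op}$ is summable, in particular when it decays geometrically.*

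**Comparison with the Printed Bound.** In our notation, [9, Theorem 2] asserts that, for a universal constant $c_0$,
$$\mathcal R(\widehat Y)\le\frac{(1+e^\delta)\widehat{\mathcal L}_1}{2M\Gamma_T}+\frac4{\sqrt{MU}}\sum_{t=1}^T\frac{D_t\|P_tX\|_{\mathrm F}}{\alpha_t}+c_0Q\sqrt m+\sqrt{\frac{SQ}2\log\frac1{\delta'}}.\tag{3}$$
Inequality (2) keeps the rate $1/\Gamma_T$, the dependence on the graph through $\|P_tX\|_{\mathrm F}$, and the confidence term. It has no $c_0$ term. Its complexity term is at most that of (3) whenever all $B_t\le\sqrt2$.

**Necessity of the Corrections.** The bound (2) can exceed (3) through the coefficient of $\widehat{\mathcal L}_1/\Gamma_T$ and through the factors $B_t$. The next proposition accounts for both.

**Proposition 3.** *Fix $\delta\in[0,1)$, $\delta'\in(0,1)$, and $c_0\ge0$. The following hold under either output convention.*

1. *For every $T\ge2$, there are instances in which, for every split, a run satisfies the w.l.c. and has $\mathcal R(\widehat Y)=1$, while the right side of (3) is arbitrarily small.*
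2. *If (2) holds with a coefficient $\kappa(\delta,M)$ in place of $2e^{2\theta}$, then $\liminf_{M\to\infty}\kappa(\delta,M)\ge e^{2\theta}/(2e^4)$.*
3. *Inequality (3) remains false if its first term is replaced by $\kappa(\delta)\widehat{\mathcal L}_1/\Gamma_T$, for any finite $\kappa(\delta)$.*

Thus, for large samples, the coefficient in (2) is optimal up to an absolute constant, and correcting that coefficient alone is not enough. The examples are in Section A.4.

## 6 Discussion

**Sources of the Discrepancy.** The factor $1/M$ in (3) arises in [9, Section A.2], where a gradient norm is bounded by its square, although that norm is at most $M^{-1/2}$. The factor $B_t$ is lost at the output layer in [9, Section A.4]. In addition, [9, Section A.3] uses the complexity of the scores in place of that of a discontinuous loss. The Lipschitz surrogate $\psi$ supplies this missing step.

**Interpretation at Large Depth.** Theorem 1 should be read as a trade-off at finite depth. On a fixed sample, an infinite run satisfying the w.l.c. cannot have both a bounded complexity term and $\Gamma_T\to\infty$.

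Indeed, the triangle inequality and $|\sigma(z)|\le|z|$ give $\|f^{(t)}\|\le B_tD_t\|P_tX\|_{\mathrm F}$. A bounded complexity term therefore makes $\sum_t\|f^{(t)}\|/\alpha_t$ finite. The scores then stay bounded, so $\inf_t\|r^{(t)}\|>0$. On the other hand, the w.l.c. gives
$$\frac{\|f^{(t)}\|}{\alpha_t}\ge\Bigl(1-\frac{\beta_t}{\alpha_t}\Bigr)\|r^{(t-1)}\|\ge\frac{\gamma_t}2\|r^{(t-1)}\|.$$
Hence $\sum_t\gamma_t<\infty$.

## 7 Conclusion

The test error bound of [9] fails as printed, but it holds with the same rate in depth after its optimization and complexity terms are corrected. The corrected bound follows from completing a square, pairing training nodes with test nodes, and standard estimates for random signs and martingales.

## Broader Impact

This work is theoretical. Its practical consequence is that (3) should not be used to certify the accuracy of a trained model.

## Appendix A Proofs of the Theorem and Propositions

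We use two textbook facts.

**Azuma–Hoeffding inequality** [7]. Suppose that, given the past, the $i$-th increment of a martingale lies in an interval of deterministic length $d_i$. Then the sum of the increments exceeds $x>0$ with probability at most $\exp(-2x^2/\sum_id_i^2)$.

**Contraction.** Applying a 1-Lipschitz function $\phi_n$ to each coordinate $n$ does not increase $\rho$. To see this, fix the nodes and all signs except the one attached to a sampled node $n$. Let $g(v)$ be the sum of the other terms. Averaging over the remaining sign gives
$$\tfrac12\sup_{v,w}\bigl[g(v)+g(w)+\phi_n(v_n)-\phi_n(w_n)\bigr]\le\tfrac12\sup_{v,w}\bigl[g(v)+g(w)+|v_n-w_n|\bigr].$$
By symmetry in $v,w$, the absolute value can be dropped. This replaces $\phi_n$ by the identity, and we repeat for each sampled node.

### A.1 Proof of Proposition 1

Put $F=M\widehat{\mathcal L}$. Since $\ell''\le1/4$, for all $Y,u\in\mathbb R^N$ and $r=r(Y)$,
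$$F(Y+u)\le F(Y)-\langle r,u\rangle+\tfrac18\|u\|^2=F(Y)-2\|r\|^2+2\|u/4-r\|^2.$$
Take $u=4f^{(t)}/\alpha_t$. By the w.l.c., step $t\ge2$ lowers $F$ by at least $2\gamma_t\|r^{(t-1)}\|^2$. Taking instead $u=4r^{(T)}$ at $Y=\widehat Y^{(T)}$, and using $F\ge0$, gives $F(\widehat Y^{(T)})\ge2\|r^{(T)}\|^2$. Summing,
$$M\widehat{\mathcal L}_1\ge2\Bigl(1+\sum_{t=2}^T\gamma_t\Bigr)\|r(\widehat Y)\|^2\ge2\Gamma_T\|r(\widehat Y)\|^2.$$
By (1), $\Psi_{\rm train}(\widehat Y)\le4e^{2\theta}\|r(\widehat Y)\|^2/M$, which proves the claim.

For an output selected from $[T-1]$, stop one step earlier and use $1+\sum_{t=2}^{T-1}\gamma_t\ge\Gamma_T/2$. ∎

### A.2 Proof of Proposition 2

Let
$$\mathcal V=\{(\psi(y_nh_n))_{n\in[N]}:h\in\mathcal H\}\subset[0,1]^N,\qquad\Phi=\sup_{h\in\mathcal H}\bigl[\Psi_{\rm test}(h)-\Psi_{\rm train}(h)\bigr].$$

*Expectation.* Given the split, independently draw uniform tuples of distinct training nodes $a_1,\dots,a_m$ and distinct test nodes $b_1,\dots,b_m$. The conditional mean of $v_{b_i}-v_{a_i}$ is the test average of $v$ minus its training average.

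Unconditionally, the $2m$ nodes form a uniform tuple of distinct nodes. Their law is therefore unchanged by swapping $a_i$ and $b_i$ for any set of indices $i$. Jensen's inequality, random swaps, splitting the supremum, and contraction give, in this order,
$$m\,\mathbb E\Phi\le\mathbb E\sup_{v\in\mathcal V}\sum_i(v_{b_i}-v_{a_i})=\mathbb E\sup_{v\in\mathcal V}\sum_i\varepsilon_i(v_{b_i}-v_{a_i})\le2\rho(\mathcal V)\le2\rho(\mathcal H).$$

*Deviation.* Exchanging one training node with one test node changes $\Phi$ by at most $Q$. Put $k=N-m$. Reveal the nodes of a part of size $m$ in random order, and consider the Doob martingale of $\Phi$.

Given the first $i-1$ nodes, let $a\ne b$ be two possible values of the $i$-th. Transposing $a$ and $b$ carries the conditional law given $a$ to that given $b$. It changes the split only when $b$ lies in the other part, which has probability $k/(N-i)$. We may therefore take $d_i=Qk/(N-i)$.

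Using $j^{-2}\le(j-\frac12)^{-1}-(j+\frac12)^{-1}$, $Qkm=N$, and $k\ge m$, we obtain
$$\sum_{i=1}^md_i^2=Q^2k^2\sum_{j=k}^{N-1}\frac1{j^2}\le\frac{QNk}{(N-\frac12)(k-\frac12)}\le SQ.$$
By Azuma–Hoeffding, $\Phi\le\mathbb E\Phi+\sqrt{(SQ/2)\log(1/\delta')}$ with probability at least $1-\delta'$. ∎

### A.3 Proof of Theorem 1

By its definition, $\rho$ is monotone, positively homogeneous, and additive over sums of sets. It is unchanged by negation and by taking convex hulls.

Fix $t$, and put $Z=P_tX$ and $K=B_t\prod_{j=2}^tC_j$. Define
$$A_1=\{Zw:\|w\|_1\le K\},\qquad A_{l+1}=B_t\operatorname{conv}\bigl(\sigma(A_l)-\sigma(A_l)\bigr).$$
Since $X^{(t)}=ZG_2\cdots G_t$ and $\|G_jw\|_1\le C_j\|w\|_1$, every column of $X^{(t)}W_1$ lies in $A_1$. Since $0\in\sigma(A_l)$, the set $A_{l+1}$ contains every linear combination of vectors in $\sigma(A_l)$ whose coefficients have $\ell_1$ norm at most $B_t$. Hence $\mathcal F^{(t)}\subset A_L$.

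Contraction gives $\rho(A_{l+1})\le2B_t\rho(A_l)$. Writing $Z_n$ for the $n$-th row of $Z$, Cauchy–Schwarz gives
$$\rho(A_1)\le K\,\mathbb E\Bigl\|\sum_i\varepsilon_iZ_{a_i}\Bigr\|\le K\Bigl(\mathbb E\sum_i\|Z_{a_i}\|^2\Bigr)^{1/2}=K\sqrt{\frac mN}\,\|Z\|_{\mathrm F}.$$
Consequently,
$$\rho(\mathcal F^{(t)})\le\frac{B_tD_t}{2\sqrt2}\sqrt{\frac mN}\,\|P_tX\|_{\mathrm F}.$$

Each $\mathcal F^{(t)}$ contains $0$, so all iterates lie in $\mathcal H=\sum_{t=1}^T(4/\alpha_t)\mathcal F^{(t)}$. By additivity and $mN\ge MU$,
$$\frac2m\rho(\mathcal H)\le\frac{2\sqrt2}{\sqrt{MU}}\sum_{t=1}^T\frac{B_tD_t\|P_tX\|_{\mathrm F}}{\alpha_t}.$$
Since $\mathcal R\le\Psi_{\rm test}$ by (1), Propositions 1 and 2 give (2). The final assertions follow from $\gamma_t>0$ and $\|P_tX\|_{\mathrm F}\le\|P_t\|_{\rm op}\|X\|_{\mathrm F}$. ∎

### A.4 Proof of Proposition 3

Take $M=U$, $y=\mathbf 1$, $L=1$, $\tilde P_t=I$, and $C_t=1$. Then $D_t=2\sqrt2$.

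For parts 1 and 2, let $X=\mathbf 1$ and $B_t=1$. The weak learners are the vectors $c\mathbf 1$ with $|c|\le1$. Given $z_1\in\mathbb R$, choose
$$\alpha_1=\frac4{1+|z_1|},\qquad f^{(1)}=\frac{z_1}{1+|z_1|}\mathbf 1.$$
For $t\ge2$, choose $\alpha_t=2$ and $f^{(t)}=s(z_{t-1})\mathbf 1$. Then $\widehat Y^{(t)}=z_t\mathbf 1$, where
$$z_t=z_{t-1}+2s(z_{t-1})\le z_1+2(t-1)s(z_1).\tag{4}$$

Set $\beta_t=\alpha_t/\sqrt2$ for all $t$, so that $\Gamma_T=T/2$. For $t\ge2$, every entry of $f^{(t)}-2r^{(t-1)}$ is $\pm s(z_{t-1})$. Its norm is thus $\sqrt2\,\|r^{(t-1)}\|$, and the w.l.c. holds for every split. For fixed $T$ and $z_1$, all terms of (2) and (3) except the first are $O(M^{-1/2})$.

*Part 1.* Take $z_1=-2T$. By (4), all iterates are negative, so $\mathcal R(\widehat Y)=1$. The first term of (3) is $O(1/M)$. Hence its whole right side tends to zero as $M\to\infty$.

*Part 2.* Take $z_1=\theta-2$ and $T=1+\lceil e^{z_1}\rceil$. Then $(T-1)s(z_1)<1$, so (4) gives $z_t<\theta$ for all $t\le T$. Again $\mathcal R(\widehat Y)=1$. Since $\widehat{\mathcal L}_1\le e^{-z_1}$ and $\Gamma_T\ge e^{z_1}/2$, a valid coefficient must satisfy
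$$1\le2e^{4-2\theta}\kappa(\delta,M)+O(M^{-1/2}).$$

*Part 3.* Let $X=I_N$, $\alpha_t=\lambda$, $\beta_t=0$, and $B_t=\lambda N$, where $\lambda>0$. The learners $f^{(1)}=-\lambda\mathbf 1$ and $f^{(t)}=\lambda r^{(t-1)}$ for $t\ge2$ have $\ell_1$ norm at most $\lambda N$. They are therefore admissible, and they satisfy the w.l.c. Every test score stays at $-4$, so $\mathcal R(\widehat Y)=1$.

Here $\widehat{\mathcal L}_1=\ell(-4)$ and $\Gamma_T=T$. Taking $T$ large makes the modified first term of (3) arbitrarily small. Taking $M$ large does the same for the last two terms. Finally, the second term tends to zero as $\lambda\to\infty$. ∎

**Remark.** Requiring the w.l.c. also at $t=1$ would not rescue (3). Let $X=\mathbf 1$, $B_t=1$, and $M=U$ with $M$ divisible by 4, and give $N/8$ nodes the label $-1$. Put $c=1/(2T+2)$, $\alpha_t=4$, $\gamma_t=c/32$, and $f^{(t)}=c\mathbf 1$ for all $t\ge1$.

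All scores lie in $[0,\frac12]$, so their sigmoid is at most $5/8$, while at least $3/4$ of the training labels are positive. Each residual $r$, including $r^{(0)}$, thus has $\langle\mathbf 1,r\rangle\ge M/8$ and $\|r\|^2\le M$. As $c\le1/4$,
$$\|c\mathbf 1-4r\|^2\le16\|r\|^2-cM+2c^2M\le16(1-c/32)\|r\|^2,$$
which is the w.l.c. Every negative test node is misclassified. By symmetry of the split, the test error is at least $1/8$ with probability at least $1/2$. Yet for $\delta'=1/4$, the right side of (3) tends to zero as $M\to\infty$.
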